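# Resonance protects old memories in sparse attractor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that learn continuously imprint old memories more weakly than new ones. In a sparse Hebbian rate network with exponential forgetting, Pereira-Obilinovic, Aljadeff and Brunel found that old retrieval states become unstable toward recent ones. This limits recall to about the last $0.18K$ patterns, where $K$ is the number of connections per neuron. We show that the instability can be removed without changing any synapse. For every $s<1/e\simeq0.368$ we construct a forgetting time scale and a resonant neuron with which all of the last $sK$ patterns are retrieved from brief noisy cues. Each memory is held as an oscillation between the pattern and its negative, at a frequency set by its age. With probability tending to one, this holds in the network of $N$ neurons for all later times and under any sufficiently small integrable perturbation, provided $(\log N)^6\le K\le N^{o(1)}$. The constant $1/e$ is optimal among neurons made of a linear filter and a Lipschitz nonlinearity, when activity is bounded, cues depend only on the pattern and independent noise, and the large network limit precedes the long time limit. Mean field states with stationary statistics, whether fixed points or chaotic, cannot be linearly stable at ages of $K/4$ or more.

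## I. INTRODUCTION

An attractor network retrieves a stored pattern by relaxing to a state correlated with it [1]. To keep learning indefinitely, it must let old synaptic traces decay [2,3]. For sparse networks of binary neurons with exponential decay, Derrida and Nadal found retrieval solutions up to age $2K/(\pi e)\simeq0.23K$ [4].

Pereira-Obilinovic, Aljadeff and Brunel studied the same rule in networks of rate units [5]. Their dynamic mean field theory (DMFT) showed that old memories can be retrieved as chaotic states. It also showed that a retrieval state is lost before it ceases to exist: a small overlap with the newest pattern grows and takes over. The resulting capacity, optimized over the forgetting time scale, is about $0.18K$. The same instability sets the capacity for learning rules inferred from data [6].

This raises the question of whether the instability is a property of the synapses or of the neurons. The newest pattern has the largest synaptic weight, and a leaky integrator converts a larger weight into faster growth. We construct a neuron that converts it into a higher *frequency*. All sufficiently strong memories then have the same linear growth rate, and a weak nonlinearity lets the cued one suppress the others.

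Our main result, Theorem 3, proves that this works for all memories younger than $sK$, for any $s$ below

$$s_c(\tau)=\frac\tau2\ln\frac2\tau ,$$

where $\tau<2$ is the forgetting time scale. The maximum is $s_c(2/e)=1/e$, about twice the capacity in [5]. The theorem concerns large finite networks with $(\log N)^6\le K\le N^{o(1)}$ over infinite time, and it makes no mean field assumption.

Two shorter results come first. Theorem 1 shows that, in the large network limit with bounded activity and the cues of Section III, no neuron in our class can pass $s_c$. Proposition 2 shows that stable states with stationary statistics cannot approach $1/e$.

## II. MODEL

The connectivity is that of [5]:

$$W_{ij}=c_{ij}J_{ij},\qquad J_{ij}=\frac1K\sum_{\nu\ge0}w_\nu\eta_i^\nu\eta_j^\nu,\qquad w_\nu=e^{-\nu/(\tau K)}.\tag{1}$$

The $\eta_i^\nu$ are independent uniform signs. The $c_{ij}$, $i\ne j$, are independent Bernoulli variables of mean $K/N$, and $c_{ii}=0$. Pattern $\nu$ has age $\nu/K$. We set $\kappa=\lim K^{-1}\sum_\nu w_\nu^2=\tau/2$, so that $s<s_c$ is equivalent to $e^{-2s/\tau}>\kappa$. Throughout, $N\to\infty$ with

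$$(\log N)^6\le K\le N^{o(1)}.\tag{2}$$

A *neuron* consists of a filter and a transfer function. The filter $k:[0,\infty)\to\mathbb R^d$ is continuous, integrable and tends to zero. The transfer function $\phi:\mathbb R^d\to\mathbb R$ is $C^1$ and Lipschitz. The dynamics are

$$h_i=k*\Big(\sum_jW_{ij}x_j+I_i\Big),\qquad x_i(t)=\phi(h_i(t)),\tag{3}$$

where $*$ is convolution in time and the external input $I$ may contain Dirac pulses. All neurons are identical, and each transmits a single real rate. The model of [5] has $d=1$, $k=Ae^{-t}$ and $\phi=\tanh$, with the initial condition given by a pulse $\delta_0$ at time zero.

On $\mathbb C^N$ we use the normalized norms $\|x\|_p^p=N^{-1}\sum_i|x_i|^p$ and write $\|x\|=\|x\|_2$. The overlaps are $m_\nu(t)=N^{-1}\sum_i\eta_i^\nu x_i(t)$. In scalar formulas, $\eta$ is a uniform sign and $z$ an independent standard Gaussian.

## III. DYNAMIC MEAN FIELD THEORY

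### A. Formalism

Let $\mu/K\to s$ and $w=e^{-s/\tau}$. In this section the cue $I_i$ is a fixed function of $\eta_i^\mu$ and of i.i.d. private noise, with uniformly bounded duration and total variation. Appendix A shows that, at each fixed time, $m_\mu(t)$ and $\|x(t)\|^2$ converge in probability to $m(t)=\mathbb E[\eta x(t)]$ and $\mathbb E x(t)^2$, where

$$\begin{gathered}h(t)=(k*I)(t)+a(t)\eta+\xi(t),\qquad x=\phi(h),\qquad y=k*x,\\ a(t)=w\,\mathbb E[\eta y(t)],\qquad \mathbb E[\xi(t)\xi(t')^{\top}]=\kappa\,\mathbb E[y(t)y(t')^{\top}].\end{gathered}\tag{4}$$

Here $\xi$ is a centered Gaussian process independent of $(\eta,I)$. For the exponential filter these are the equations of [5,7].

We need one fact about the observation $Y=r\eta+z$. The best estimate of $\eta$ is $\hat\eta=\tanh(rY)$; put $F=\mathbb E\hat\eta^2$. The density of $Y$ relative to that of $z$ is $e^{-r^2/2}\cosh(rY)$, and $\cosh v\le e^{v^2/2}$. Hence

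$$1-F=e^{-r^2/2}\,\mathbb E\,\mathrm{sech}(rz)\ge\frac{e^{-r^2/2}}{\sqrt{1+r^2}}\ge\max\Big\{e^{-r^2},\frac{3-r^2}{3+2r^2}\Big\}.\tag{5}$$

For the last fraction, compare logarithmic derivatives in $v=r^2<3$, using $(2+v)(3-v)(3+2v)\le18(1+v)$.

### B. Capacity

**Theorem 1.** *Consider any neuron and any cue as above. If $s\ge s_c(\tau)$ and $\sup_t\mathbb Ex(t)^2<\infty$, then $m(t)\to0$ as $t\to\infty$.*

This is a threshold of Kesten–Stigum type [8]. The proof adapts the reduction to a Gaussian channel used to bound first order algorithms [9].

*Proof.* Suppose $|m(t_n)|\ge c>0$ with $t_n\to\infty$. Since $k$ is integrable, $a$ and the covariance of $\xi$ are bounded and uniformly continuous. Also $k*I\to0$. Shifting time by $t_n$ and passing to a subsequence gives a solution of (4) on the whole time axis, with $I=0$ and $m(0)\ne0$.

Let $Q>0$ be the squared norm of the projection of $\eta$ on the closed span of the variables $x(t)$. The components of $y(t)$ belong to this span. For finitely many times $t_j$ and any $c_j\in\mathbb R^d$, Eq. (4) therefore gives

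$$\Big(\sum_jc_j\cdot a(t_j)\Big)^2\le\frac{w^2Q}\kappa\,\mathbb E\Big(\sum_jc_j\cdot\xi(t_j)\Big)^2 .$$

Thus the samples $h(t_j)$ have a sufficient statistic $r\eta+z$ for $\eta$, with $r^2\le w^2Q/\kappa\le Q$. By (5), the projection of $\eta$ on the span of the $x(t_j)$ has squared norm at most $1-e^{-Q}$. Taking the supremum over sets of times gives $Q\le1-e^{-Q}$, a contradiction. ∎

### C. Stability of steady memory states

A *steady memory state* is a solution of (4) on the whole time axis with $I=0$, constant $m\ne0$ and stationary $\xi$. This covers the fixed point and chaotic retrieval states of [5].

A small overlap $m_0$ with the newest pattern adds $\eta^0(k*m_0)$ to $h$. To first order, $m_0=\mathbb E\nabla\phi(h)\cdot(k*m_0)$. Put $\bar k=\int k$ and $\chi=\mathbb E\nabla\phi(h)\cdot\bar k$. If $\chi>1$, the intermediate value theorem gives a solution $e^{\lambda t}$ with $\lambda>0$. Linear stability therefore requires $\chi\le1$. For the neuron of [5], $\chi=1$ is the instability line found there.

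**Proposition 2.** *For every neuron and every $\tau$, a steady memory state with $\chi\le1$ has age $s<1/4$.*

*Proof.* Write $\xi=k*\zeta$, with $\zeta$ stationary Gaussian of covariance $\kappa\mathbb E[x(t)x(t')]$. The time average of $\zeta$ is $\varsigma z$, where $\varsigma^2=\kappa\mathbb E\bar x^2>0$ and $\bar x$ is the time average of $x$. The process $\zeta-\varsigma z$ is independent of $(\eta,z)$.

It follows that $\mathbb E[\bar x\mid\eta,z]=\mathbb E[x(0)\mid\eta,z]=\varsigma f(Y)$ for some $f$, with $Y=r\eta+z$ and $r=wm/\varsigma$. Let $b=1/w\geq1$. Jensen's inequality and Gaussian integration by parts give

$$\mathbb Ef^2\le1/\kappa,\qquad\mathbb E[\hat\eta f]=rb,\qquad\mathbb E[\hat zf]=\chi,$$

where $\hat z=\mathbb E[z\mid Y]=Y-r\hat\eta$.

We have $\mathbb E[\hat\eta\hat z]=r(1-F)$ and $\mathbb E\hat z^2=1-r^2(1-F)$. The part of $\hat z$ orthogonal to $\hat\eta$ thus has squared norm $v=1-r^2(1-F)/F>0$, and $v\le r^2/3$ by (5). Bessel's inequality gives, for any $c\ge0$,

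$$\frac1\kappa\ge(r^2+1-v)b^2+\frac{(b(1-v)-\chi)^2}{v}\ge(1+2v)b^2+2c(b-1-bv)-c^2v .$$

The choice $c=(\sqrt3-1)b$ removes $v$ and yields

$$1/\kappa\ge2.46b^2-1.46b>5.56b-5.08\ge8\ln b .$$

The middle inequality holds because the discriminant is negative, and the last follows from the tangent to $\ln b$ at $b=1.44$. Hence $s=2\kappa\ln b<1/4$. ∎

## IV. RESONANT NEURONS

Fix $\tau<2$ and $0\le s<s_c(\tau)$. Put $w_*=e^{-s/\tau}$ and choose

$$\sqrt\kappa<R_1<R<w_* .$$

### A. Linear response

Let $H$ be $R$ times the adjacency matrix of the path $0,1,2,\dots$, and let $H_L$ be its restriction to the first $L$ sites. Each neuron is a damped chain with state $\psi_i\in\mathbb C^L$, driven and read out at site $0$:

$$\begin{gathered}\mathrm i\dot\psi_i=(\Omega-\mathrm i\gamma+H_L)\psi_i+|0\rangle\Big(\sum_jW_{ij}x_j+I_i\Big),\\ h_i=\langle0|\psi_i\rangle,\qquad x_i=2\,\mathrm{Re}\,\Phi(h_i),\qquad\Phi(h)=h+\mathrm i\varepsilon D(h).\end{gathered}\tag{6}$$

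The function $D$ is defined below. Eq. (6) is autonomous and has the form (3) with $d=2$.

Apart from the factor $e^{-(\mathrm i\Omega+\gamma)t}$, the filter of the infinite chain is $k_0(t)=-\mathrm i\langle0|e^{-\mathrm iHt}|0\rangle$. The spectral measure of $H$ at site $0$ is the semicircle law on $[-2R,2R]$, so $|k_0(t)|\le C(1+t)^{-3/2}$. The transform $G(E)=\int_0^\infty k_0(t)e^{\mathrm iEt}dt$ is the Stieltjes transform of that law. For $\mathrm{Im}\,E\ge0$ it satisfies

$$E=1/G+R^2G,\qquad|G|\le1/R .\tag{7}$$

These two relations explain the design. A mode of $W$ with eigenvalue $w$ oscillates as $e^{-\mathrm iEt}$ when $wG(E)=1$. The bulk of the spectrum has radius about $\sqrt\kappa<R$, so it cannot satisfy this equation. For every real $w>R$, the solution $E=w+R^2/w$ is real, so no memory grows faster than another.

More precisely, $H_w=H+w|0\rangle\langle0|$ has Stieltjes transform $G/(1-wG)$ at site $0$. For $w>R$, its spectral measure consists of an atom and the density $\sqrt{4R^2-\lambda^2}/[2\pi(R^2+w^2-w\lambda)]$ on $[-2R,2R]$. Uniformly in $w\in[w_*,1]$,

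$$\langle0|e^{-\mathrm iH_wt}|0\rangle=pe^{-\mathrm iEt}+k_c(t),\qquad E=w+\frac{R^2}w,\quad p=1-\frac{R^2}{w^2},\tag{8}$$

with $|k_c(t)|\le\min\{1,C(1+t)^{-3/2}\}$. This is the classical bound state of a chain with an impurity [10].

### B. Structure of the connectivity

Let $P=K^2$. Define $\Xi:\mathbb C^P\to\mathbb C^N$ by $\Xi a=\sum_{\nu<P}a_\nu\eta^\nu$, so that $\Xi^*x$ is the vector of overlaps. We write $|a|$ for the Euclidean norm on $\mathbb C^P$ and $\mathbf e_\mu$ for its basis vectors. With $\Lambda=\mathrm{diag}(w_\nu)$, split

$$W=\Xi\Lambda\Xi^*+X .$$

For $\mu\le sK$, let $\Pi$ be the projection removing coordinate $\mu$, and set

$$u^\mu=\sum_{n\ge0}w_\mu^{-n}X^n\eta^\mu,\qquad\sigma_\mu^2=\frac\kappa{w_\mu^2-\kappa},\qquad U=\eta+\sigma_\mu z .$$

The cue $\tilde\eta^\mu$ is obtained by flipping each bit of $\eta^\mu$ independently with probability $(1-q)/2$, where $0<q\le1$.

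The following estimates are proved in the appendices. They hold with probability tending to one. First,

$$\|X^n\|\le CR_1^n\quad\text{for all }n\ge0.\tag{9}$$

Next, fix $n,n'\ge0$ and a bounded Lipschitz function $f$. Uniformly in $\mu\le sK$, $\rho\in[0,2]$ and $a\in\mathbb C^P$,

$$\Xi^*X^n\Xi=\mathbb 1_{n=0}\,\mathrm{Id}+o(1),\qquad\Xi^*X^n(\tilde\eta^\mu-q\eta^\mu)=o(1),\tag{10}$$

$$\|X^n\Xi a\|_4\le C_n|a|,\qquad\|u^\mu\|^2=1+\sigma_\mu^2+o(1),\tag{11}$$

$$\Xi^*X^nf(\rho u^\mu)=\mathbb 1_{n=0}\,\mathbb E[\eta f(\rho U)]\,\mathbf e_\mu+o(1),\tag{12}$$

$$\Pi\Xi^*X^n\,\mathrm{diag}f(\rho u^\mu)\,X^{n'}\Xi\Pi=\mathbb 1_{n=n'=0}\,\mathbb E[f(\rho U)]\,\Pi+o(1).\tag{13}$$

Errors are in Euclidean or operator norm. In particular $\Xi^*u^\mu=\mathbf e_\mu+o(1)$ and $Wu^\mu=w_\mu u^\mu+o(1)$.

### C. Nonlinearity

Let $\mathcal C:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For small $\ell>0$ set

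$$D(h)=h\,\Gamma(|h|),\qquad\Gamma(v)=(1-v^2)\,\mathcal C(\ell v)-\ell^{-2}\mathcal C(v/\ell).$$

This function is smooth and compactly supported. The first term of $\Gamma$ fixes the amplitude of the retrieved memory. The second damps competitors that oscillate in quadrature with it.

Three averages will govern the dynamics:

$$\begin{aligned}\mathcal G(\rho)&=\mathbb E[\eta D(\rho U)]=\rho(1-\rho^2/\rho_\mu^2)+O(\ell),\\ \beta_\parallel(\rho)&=\mathbb E D'(\rho U)=1-3(1+\sigma_\mu^2)\rho^2+O(\ell),\\ \beta_\perp(\rho)&=\mathbb E\,\Gamma(\rho U)\le1-c/\ell .\end{aligned}\tag{14}$$

Here $D'$ is the derivative along the real axis, and

$$\rho_\mu^2=\frac1{1+3\sigma_\mu^2}=\frac{w_\mu^2-\kappa}{w_\mu^2+2\kappa}.$$

The estimates are uniform for $w_\mu\in[w_*,1]$ and $\rho$ in compact subsets of $(0,\infty)$.

To check them, let $\pi(v)$ be the Gaussian density of $\rho(1+\sigma_\mu z)$. By symmetry the three averages equal $\int D\pi$, $-\int D\pi'$ and $\int\Gamma\pi$. The cubic term gives the stated polynomials, up to a Gaussian tail. The term $\ell^{-2}v\,\mathcal C(v/\ell)$ is odd, so its integral against $\pi$ or $\pi'$ is $O(\ell)$. The second term of $\Gamma$ contributes at most $-c/\ell$ to $\beta_\perp$.

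At $\rho=\rho_\mu$ we have $\beta_\parallel=-2\rho_\mu^2+O(\ell)$. Both $\beta_\parallel$ and $\beta_\perp$ are therefore negative there.

### D. Retrieval states

**Theorem 3.** *Fix $\tau\in(0,2)$, $0\le s<s_c(\tau)$, $q\in(0,1]$ and $\theta>0$. There are a neuron (6) and constants $\delta,t_0>0$, independent of $N$ and $K$, such that the following holds in the regime (2) with probability tending to one.*

*Take any $\mu\le sK$ and any input $I'$ with $\int_0^\infty\|I'(t)\|dt\le\delta$. Start the network at rest and apply $I=\tilde\eta^\mu\delta_0+I'$. Then there is a phase $\vartheta(t)$ such that, for all $t\ge t_0$,*

$$\big\|x(t)-2\rho_\mu\cos\vartheta(t)\,u^\mu\big\|\le\theta,\qquad\Big|\dot\vartheta(t)-\Omega-w_\mu-\frac{R^2}{w_\mu}\Big|\le\theta .$$

*In particular,*

$$\big(m_\mu(t)-2\rho_\mu\cos\vartheta(t)\big)^2+\sum_{\nu<K^2,\ \nu\ne\mu}m_\nu(t)^2\le4\theta^2 .$$

One neuron serves all ages, and the cue is a pulse that does not signal the age. The perturbation $I'$ may depend on $W$ and may point toward any combination of recent memories.

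## V. DYNAMICS OF THE NETWORK WITH RESONANT NEURONS

We now prove Theorem 3. The argument is deterministic given (9)–(13). We drop the index $\mu$ from $w,\sigma,u$ and use $p,E$ from (8).

### A. Choice of constants

Decrease $\theta$ so that $1-3(1+\sigma^2)\rho^2\le-\rho_\mu^2$ whenever $|\rho-\rho_\mu|\le\theta$. Consider the scalar equation

$$\frac{d\rho}{d\tilde t}=wp\,\rho(1-\rho^2/\rho_\mu^2)+\text{error},\qquad\rho(0)=qp+\text{error}.\tag{15}$$

Without errors, its solution moves monotonically to the hyperbolic sink $\rho_\mu\le1$. Hence there are $\rho_-,\theta',T_0>0$, uniform in $w\in[w_*,1]$, with the following property. Suppose the initial error is at most $\theta'$, and the error in the equation is a term bounded by $\theta'$ plus a term of $L^1$ norm at most $\theta'$. Then $2\rho_-\le\rho\le3/2$ at all times, and $|\rho-\rho_\mu|\le\theta$ for $\tilde t\ge T_0$.

Using (14), fix $\ell$ so small that on $[\rho_-,2]$:

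- $\mathcal G$ is within $\theta'/4$ of its cubic approximation;
- $\beta_+:=\max(\beta_\parallel,\beta_\perp,0)$ vanishes when $|\rho-\rho_\mu|\le\theta$.

Set $\gamma=\gamma_0\varepsilon$ with $\gamma_0=\theta'/8$. The remaining constants are chosen in this order: a tolerance $\alpha\le1$; then $\delta$ and $\varepsilon$; then $L$ and $\Omega$. Finally $N$ is taken large.

Below, $C$ denotes a constant and $\omega(\cdot)$ a function tending to zero at zero. Both may change from line to line. Neither depends on these remaining constants, on $\mu$, or on time. Terms that are $o(1)$ as $N\to\infty$ are absorbed in $C\varepsilon^2$.

### B. Envelope equation

Let $k=e^{-\gamma t}k_0$. We first study the equation

$$Z=k*\big(W\Phi(Z)+e^{\mathrm i\Omega t}I+r\big),\qquad\|r(t)\|\le\varepsilon^2,\tag{16}$$

on an arbitrary time interval starting at zero. Section V E reduces (6) to it.

By (7) and the spectral radius formula in the convolution algebra $L^1(\mathbb R)$, $\lim_n\|k_0^{*n}\|_{L^1}^{1/n}\le1/R$. Therefore

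$$\Theta=\sum_{n\ge0}R_1^n|k_0^{*n}|,\qquad k_0^{*0}=\delta_0,$$

is a finite measure independent of $\varepsilon$. By (9), the operator $\mathcal Sv=\sum_nX^n(k^{*n}*v)$ satisfies $\|\mathcal Sv(t)\|\le C(\Theta*\|v\|)(t)$. This domination also lets us sum the $o(1)$ errors in (10)–(13) over $n$ and $n'$.

Define

$$M=\Xi^*\Phi(Z),\qquad a=k*(\Lambda M+q\mathbf e_\mu\delta_0),\qquad I^\circ=(\tilde\eta^\mu-q\eta^\mu)\delta_0+e^{\mathrm i\Omega t}I'+r .$$

Then $Z=\Xi a+k*(X\Phi(Z)+I^\circ)$. Adding $\mathrm i\varepsilon D(Z)$ and iterating gives

$$\Phi(Z)=\mathcal S\big(\Xi a+\mathrm i\varepsilon D(Z)+k*I^\circ\big).\tag{17}$$

Apply $\Xi^*$ and use (10). As long as $|a|\le4$,

$$M=a+\mathrm i\varepsilon\mathcal D+\mathcal E,\qquad\mathcal D=\Xi^*\mathcal SD(Z),\qquad|\mathcal D|\le C,\qquad|\mathcal E|\le C\varepsilon^2+g .$$

Here $g=C\,\Theta*|k_0|*\|I'\|$, so both $\sup g$ and $\int g$ are at most $C\delta$.

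Each $a_\nu$ is the value at site $0$ of a damped infinite chain $\Psi_\nu\in\ell^2$ driven by $w_\nu M_\nu$. Substituting the expression for $M$,

$$\dot\Psi_\nu=-(\mathrm iH_{w_\nu}+\gamma)\Psi_\nu+w_\nu(\varepsilon\mathcal D_\nu-\mathrm i\mathcal E_\nu)|0\rangle,\qquad\Psi_\nu(0)=-\mathrm iq\mathbb 1_{\nu=\mu}|0\rangle .\tag{18}$$

Every $H_{w_\nu}$ is self-adjoint, so recurrent feedback adds no energy to any memory, however recent. We measure the competitors by $V^2=\sum_{\nu\ne\mu}\|\Psi_\nu\|_{\ell^2}^2\ge|\Pi a|^2$.

For the cued memory we isolate the bound state. Define $B$ and $\rho=|B|$ by

$$\dot B=-(\mathrm iE+\gamma)B+wp(\varepsilon\mathcal D_\mu-\mathrm i\mathcal E_\mu),\qquad B(0)=-\mathrm iqp .\tag{19}$$

By (8) and (18),

$$|a_\mu(t)-B(t)|\le|k_c(t)|+C(\varepsilon+\delta).\tag{20}$$

We work on the maximal initial time interval on which

$$\rho_-\le\rho\le2,\qquad V\le\alpha,\qquad|a_\mu|\le3,\tag{21}$$

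and will show that none of these bounds is ever reached.

### C. Reduction of the nonlinearity

Put $t_1=\varepsilon^{-1/2}$. For $t\ge2t_1$ and $0\le t'\le t_1$, Eqs. (19) and (20) give

$$a_\mu(t-t')=e^{\mathrm iEt'}B(t)+O(\delta+\omega(\varepsilon)).$$

Insert this in (17). Delays longer than $t_1$ have $\Theta$-mass $\omega(\varepsilon)$, and $e^{-\gamma t'}=1+O(\sqrt\varepsilon)$ for shorter ones. Moreover $\int k_0^{*n}(t')e^{\mathrm iEt'}dt'=G(E)^n=w^{-n}$. The term $\mathcal S(k*I^\circ)$ is $O(\delta+\omega(\varepsilon))$, because $(\Theta*|k_0|)(t)\to0$ as $t\to\infty$. Hence, for $t\ge2t_1$,

$$Z(t)=B(t)u+y(t)+O(\delta+\omega(\varepsilon)),\qquad y=\mathcal S\Xi\Pi a,\qquad\|y\|\le C\alpha .\tag{22}$$

Write $\hat B=B/\rho$. Since $u$ is real and $D$ commutes with rotations, Taylor's formula gives, coordinate by coordinate,

$$D(Bu+y)=\hat B\Big[D(\rho u)+D'(\rho u)\,\mathrm{Re}\frac y{\hat B}+\mathrm i\,\Gamma(\rho u)\,\mathrm{Im}\frac y{\hat B}\Big]+O\big(\min(|y|,|y|^2)\big).$$

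To bound the remainder, split $y=y'+y''$, where $y'$ contains the terms $n\le n_0$ of $\mathcal S$. By (11), $\|y'\|_4\le C_{n_0}\alpha$. By (9), $\|y''\|\le\alpha\,\omega(1/n_0)$. Since $\min(|y|,|y|^2)\le4|y'|^2+2|y''|$, optimizing over $n_0$ bounds the norm of the remainder by $\alpha\,\omega(\alpha)$.

Now apply $\Xi^*\mathcal S$ at a time $t\ge3t_1$, again discarding delays longer than $t_1$. The matrices $X$ and $\Xi$ are real, so they commute with $\mathrm{Re}$ and $\mathrm{Im}$. Use (12) with $f=D$, and (13) with $f=D'$ and $f=\Gamma$. Only the terms with $n=n'=0$ survive, and these carry no delay. We obtain

$$\mathcal D_\mu=\hat B\,\mathcal G(\rho)+O(\alpha+\delta+\omega(\varepsilon)),\tag{23}$$

$$\Pi\mathcal D=\hat B\Big[\beta_\parallel\,\mathrm{Re}\frac{\Pi a}{\hat B}+\mathrm i\beta_\perp\,\mathrm{Im}\frac{\Pi a}{\hat B}\Big]+O\big(\alpha\,\omega(\alpha)+\delta+\omega(\varepsilon)\big).\tag{24}$$

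### D. Competition between memories

For $t\le3t_1$, the bound $|\mathcal D|\le C$ in (18) and (19) gives

$$|\rho-qp|+V\le C(\sqrt\varepsilon+\delta).$$

Afterwards, (19) and (23) show that $\rho$ obeys (15) in the slow time $\tilde t=\varepsilon(t-3t_1)$. The bounded part of the error is at most $\theta'/2+C(\alpha+\delta+\omega(\varepsilon))$. The integrable part has norm at most $C\delta$. For small $\alpha,\delta,\varepsilon$ we conclude that $2\rho_-\le\rho\le3/2$, and that $|\rho-\rho_\mu|\le\theta$ for $t\ge t_0:=3t_1+T_0/\varepsilon$.

For the competitors, take the real inner product of (18) with $\Psi_\nu$ and sum over $\nu\ne\mu$. The operators $H_{w_\nu}$ drop out. The linear term of (24) contributes

$$\varepsilon\sum_{\nu\ne\mu}w_\nu\Big[\beta_\parallel\Big(\mathrm{Re}\frac{a_\nu}{\hat B}\Big)^2+\beta_\perp\Big(\mathrm{Im}\frac{a_\nu}{\hat B}\Big)^2\Big]\le\varepsilon\beta_+V^2 .$$

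Hence, for almost every $t\ge3t_1$,

$$\dot V\le\varepsilon(\beta_+-\gamma_0)V+C\varepsilon\big[\alpha\,\omega(\alpha)+\delta+\omega(\varepsilon)\big]+g .$$

The gain $\beta_+$ is bounded, and it vanishes after $t_0$. Gronwall's inequality gives

$$V\le C\big[\alpha\,\omega(\alpha)+\delta+\omega(\varepsilon)\big],$$

with $C$ independent of time. Choose $\alpha$, and then $\delta$ and $\varepsilon$, so that the right side is at most $\alpha/2$. Finally, (20) gives $|a_\mu|\le5/2+C(\varepsilon+\delta)<3$.

All the bounds in (21) are thus strict, so by continuity they hold as long as (16) does. By (17), $\|Z\|\le C_0$, with $C_0$ independent of $L$, $\Omega$ and time. For $t\ge t_0$, Eqs. (22) and (19) give

$$\|Z-\rho_\mu\hat Bu\|\le\theta\|u\|+C(\alpha+\delta+\omega(\varepsilon)),\qquad\Big|\frac d{dt}\arg B+E\Big|\le C(\varepsilon+\delta).\tag{25}$$

### E. Return to the finite neuron

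For the true dynamics (6), put $\tilde Z=e^{\mathrm i\Omega t}h$ and $k_L=-\mathrm ie^{-\gamma t}\langle0|e^{-\mathrm iH_Lt}|0\rangle$. Then

$$\tilde Z=k_L*\Big(W\Phi(\tilde Z)+e^{2\mathrm i\Omega t}W\overline{\Phi(\tilde Z)}+e^{\mathrm i\Omega t}I\Big).$$

Define $Z=k*(W\Phi(\tilde Z)+e^{\mathrm i\Omega t}I)$. Consider the maximal initial interval on which $\|\tilde Z\|\le C_0+1$. There $\tilde Z-Z$ has two small contributions.

The first comes from replacing $k_L$ by $k$. Both are bounded by $e^{-\gamma t}$, and $k_L\to k$ locally uniformly. The convergence therefore holds in $L^1$ and $L^\infty$, and this contribution vanishes uniformly in time as $L\to\infty$.

The second is $k*(e^{2\mathrm i\Omega t}W\overline{\Phi(\tilde Z)})$. Since $|\dot k|,|\dot k_L|\le Ce^{-\gamma t}$, we have $\|d\tilde Z/dt\|\le C_\varepsilon+\|I'(t)\|$ for $t>0$, independently of $\Omega$ and $L$. One integration by parts bounds this contribution by $C_\varepsilon/\Omega$, uniformly in time.

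For large $L$ and $\Omega$, then, $\|\tilde Z-Z\|\le\varepsilon^3$. Since $\|W\|\le C$, the function $Z$ solves (16) with $r=W(\Phi(\tilde Z)-\Phi(Z))$. It follows that $\|\tilde Z\|\le C_0+\varepsilon^3$, so the interval is all of $[0,\infty)$.

Finally, $x=2\,\mathrm{Re}(e^{-\mathrm i\Omega t}Z)+O(\varepsilon)$. Set $\vartheta=\Omega t-\arg B$. The bound (11) on $\|u\|$ does not depend on $\theta$, so (25) proves the first two claims of Theorem 3 after rescaling $\theta$. The claim about overlaps follows from $\Xi^*u=\mathbf e_\mu+o(1)$ and $\|\Xi\|=1+o(1)$. ∎

## VI. DISCUSSION

Theorems 1 and 3 identify $s_c(\tau)$ as the capacity of the connectivity (1), optimized over the neurons of Section II, for bounded activity and the cues considered. Any younger memory can be held stably for all time. For any older one, the limiting overlap decays whether or not stability is required. In this sense the instability toward recent memories need not cost any capacity.

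The correlation between the retrieved profile $u^\mu$ and the pattern tends to $(1-\kappa/w_\mu^2)^{1/2}$. At $\tau=2/e$ it is $0.63$ at age $0.18$, the capacity in [5]. It is still $0.41$ at age $0.3$, where Proposition 2 excludes every stable steady state.

### A. Relation with other palimpsest and low-rank networks

Work on palimpsests has mainly varied the learning rule [2–4,6]. Here the rule is fixed and the gain comes from single neuron dynamics.

Instabilities related to that of [5] occur in networks with Gaussian low-rank structure, where only the state generated by the leading outlier can be stable [11,12]. In Theorem 3, of order $K$ outliers with different strengths all support stable states, down to any fixed distance from the edge of the bulk.

### B. Relation with other oscillatory networks

Oscillatory memories have been obtained by imprinting oscillating inputs [13], by antisymmetric plasticity [14], and by nonreciprocal couplings [15]. In the last case a spread of frequencies increases capacity. In those models the oscillation is written into the synapses. Here the patterns are static and the rule is symmetric, and the spread of frequencies is produced by forgetting.

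Two other ingredients have precedents. The peak of the single neuron frequency response is known to control the stability of the random bulk [16]. Selection of one mode through nonlinear gain is familiar from laser theory [17].

### C. Network sparsity

The upper bound in (2) makes neighborhoods tree-like, as in [18]. The lower bound gives the operator estimate (9). The proof covers neither the scaling $K=2\log N$ simulated in [5] nor dense networks.

### D. Predictions and limitations

In this model, both the amplitude and the frequency of delay activity decrease with the age of the memory. The overlap alternates in sign, so a decoder must read its amplitude.

The neuron is an engineered example. Its transfer function is unbounded and nearly linear, and the required $L$, $\Omega$, $t_0$ and network size may be very large. We prove that trajectories stay near an oscillation, but not that they become exactly periodic. Whether neurons with a few resonant variables recover much of the gain remains open.

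## APPENDIX A: TREE ESTIMATES

**Concentration.** Consider a random tree with root $o$, in which each vertex has $\mathrm{Bin}(N,K/N)$ children. Vertices carry independent marks, namely their pattern bits and cue noise.

Call a function $Y$ of this tree *local* if it depends on a fixed number of generations and $|Y|\le(K+d_{\max})^C$. Here $d_{\max}$ is the largest number of children in those generations. Evaluating $Y$ on the tree of directed paths ending at neuron $i$ defines a vector $y=(y_i)$.

With probability tending to one, all in-degrees are at most $2K$. Restricting to $d_{\max}\le2K$ changes $\mathbb EY$ by $O(e^{-cK})$. Breadth-first exploration couples the neighborhoods of two neurons to two independent trees, with failure probability at most $K^C/N$. So after this restriction, $N^{-1}\sum_iy_i$ has bias and variance at most $K^C/N$. Chebyshev's inequality gives

$$N^{-1}\sum_iy_i=\mathbb EY+O(N^{-1/3}),\tag{A1}$$

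simultaneously for any $K^{O(1)}$ local functions with common constants, with probability tending to one.

**Action of $X$.** The vector $Wy$ corresponds to the local function $\mathsf WY=\sum_jJ_{oj}Y_j$, where $Y_j$ is $Y$ evaluated on the subtree of child $j$. That subtree is independent of the marks at the root, so $\mathbb E[\eta_o^\nu\mathsf WY]=w_\nu\mathbb E[\eta_o^\nu Y]$. Define

$$\mathsf XY=\mathsf WY-\sum_{\nu<P}w_\nu\eta_o^\nu\,\mathbb E[\eta_o^\nu Y].$$

Then $\mathbb E[\eta^\nu_o\mathsf XY]=0$ for all $\nu<P$. By (A1) and induction, $X^ny$ is within $K^CN^{-1/3}$, in every coordinate, of the vector defined by $\mathsf X^nY$. Consequently,

$$|\Xi^*X^ny|\le K^CN^{-1/3}\qquad(n\ge1).\tag{A2}$$

Errors of this size remain $o(1)$ after summation over $K^{O(1)}$ entries. Eq. (10) follows from (A1) for $n=0$ and from (A2) for $n\ge1$.

**Gaussian step.** Let $S$ be a set of boundedly many patterns with convergent weights. Let $Y$ be a vector-valued local function that depends on the other patterns only through the couplings on the edges. Suppose its fourth moments are bounded, and that $\mathbb E[\eta_o^\nu Y]$, $\nu\in S$, and $\mathbb E[YY^\top]$ converge. We claim that, given $(\eta_o^\nu)_{\nu\in S}$ and the root's private noise, $\mathsf WY$ is asymptotically Gaussian with

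$$\text{mean }\sum_{\nu\in S}w_\nu\eta_o^\nu\,\mathbb E[\eta_o^\nu Y]\quad\text{and covariance }\kappa\,\mathbb E[YY^\top],\tag{A3}$$

and has bounded fourth moments.

On a tree, the edge products $\eta_i^\nu\eta_j^\nu$, $\nu\notin S$, are independent uniform signs. The part of $J_{oj}$ due to these patterns is therefore independent of $Y_j$ and of all bits in $S$. It has mean zero, variance $(\kappa+o(1))/K$ and fourth moment $O(K^{-2})$. The remaining part of $J_{oj}$ is $O(1/K)$.

Thus $\mathsf WY$ is a sum over $N$ conditionally i.i.d. potential children. Its mean and covariance are as in (A3), up to $o(1)$, and the fourth moments of the summands add up to $O(1/K)$. Lyapunov's theorem and expansion of the fourth power prove the claim.

**Proof of (11)–(13).** Put $Y^{\nu,n}=\mathsf X^n\eta_o^\nu$. Apply (A3) inductively with $S=\{\mu,\nu\}$. The variables $Y^{\mu,n},Y^{\nu,n}$, $n\ge1$, converge jointly to independent centered Gaussians of variance $\kappa^n$, independent of $\eta_o^\mu,\eta_o^\nu$. Their fourth moments are bounded. Passing to subsequences with convergent weights makes this uniform in $\mu\ne\nu$.

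Reversing pattern $\nu$ at every vertex preserves the law of the tree and all couplings. It changes the sign of $Y^{\nu,n}$ and fixes $Y^{\nu',n}$ for $\nu'\ne\nu$. Hence, for real $a$,

$$\mathbb E\Big(\sum_\nu a_\nu Y^{\nu,n}\Big)^4\le3|a|^4\max_\nu\mathbb E(Y^{\nu,n})^4 .$$

Applying (A1) to the $P^4$ coefficients proves the first part of (11). Complex $a$ is split into real and imaginary parts.

For the remaining claims, first fix $\rho$ and truncate the series for $u^\mu$ after $n_0$ terms. Up to negligible errors, all vectors involved are then local. The cases $n\ge1$ of (12) and (13) follow from (A2).

For $n=0$, the sign symmetry cancels the coordinates $\nu\ne\mu$ in (12) and the off-diagonal entries in (13). The joint Gaussian limit evaluates the other entries and $\|u^\mu\|^2$. The variance of the Gaussian part is $\sum_{1\le j\le n_0}(\kappa/w_\mu^2)^j$, which tends to $\sigma_\mu^2$.

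By (9), the truncation error in $u^\mu$ is at most $C(R_1/w_*)^{n_0}$. Since $f$ is bounded and Lipschitz, the resulting change in $f(\rho u^\mu)$ is small in both $\|\cdot\|_2$ and $\|\cdot\|_4$. This controls (12) directly, and (13) through Hölder's inequality and (11). The same argument extends the estimates from a finite net of values of $\rho$ to $[0,2]$.

**Proof of (4).** Define the Picard iterates $h^{(0)}=k*I$ and $h^{(n+1)}=k*I+W(k*\phi(h^{(n)}))$. They are local. Apply (A3) with $S=\{\mu\}$ to finitely many time samples of $k*\phi(h^{(n)})$. By induction, the iterates converge in law to the corresponding iterates of (4), with fourth moments bounded on compact time intervals. By (A1), their empirical overlaps and two-time correlations converge in probability.

For every $\tau$, Eqs. (9) and (10) give $\|W\|\le C$. Choose $\lambda$ with $C\,\mathrm{Lip}(\phi)\int|k|e^{-\lambda t}dt\le1/2$. The iteration is then a contraction in the norm $\sup_te^{-\lambda t}\|h(t)\|$, uniformly in $N$. The limits $n\to\infty$ and $N\to\infty$ can therefore be exchanged, which gives (4).

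## APPENDIX B: POWERS OF THE NOISE MATRIX

We prove (9) for any $\tau>0$ and $R_1>\sqrt\kappa$. We use the sharp matrix concentration theorem of Brailovskaya and van Handel [19, Sec. 2.3], which builds on [20].

*Let $A=A_0+\sum_jA_j$, with $A_0$ deterministic and the $A_j$ independent and centered, all self-adjoint of size $n$. Put $\bar\sigma^2=\|\sum_j\mathbb EA_j^2\|$. Let $v^2$ be the norm of the covariance matrix of the entries, and suppose $\|A_j\|\le b$. Let $A_{\rm free}$ be the semicircular model with the same mean and covariance. With probability at least $1-2ne^{-t}$, every point of the spectrum of $A$ is within*

$$C\big[(v\bar\sigma)^{1/2}(\log n)^{3/4}+vt^{1/2}+b^{1/3}\bar\sigma^{2/3}t^{2/3}+bt\big]$$

*of the spectrum of $A_{\rm free}$.*

Let $W^\circ_{ij}=(c_{ij}-K/N)J_{ij}$ for $i\ne j$, with zero diagonal. Then

$$\|X-W^\circ\|\le\sum_{\nu\ge P}w_\nu+N^{-1}\sum_\nu w_\nu=o(1).$$

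Given the patterns, the entries of $W^\circ$ are independent and centered, with variances $S_{ij}=(K/N)(1-K/N)J_{ij}^2$. Hoeffding's inequality gives $\max_{i\ne j}|J_{ij}|\le C\sqrt{\log N/K}$ with probability tending to one. It also shows that all row and column sums of $S$ are $\kappa+o(1)$. Indeed, given the bits at neuron $i$, the variables $KJ_{ij}^2$ are independent, bounded by $CK$, and of mean $\kappa+o(1)$.

Fix $\lambda\in\mathbb C$ and apply the theorem to the self-adjoint dilation of $\lambda-W^\circ$, with $t=2\log N$. Here $\bar\sigma=O(1)$, $v^2=O(\log N/N)$ and $b=O(\sqrt{\log N/K})$. The spectral error is $o(1)$ by (2).

The free model of $W^\circ$ is $A_++A_-$, where

$$A_+=\sum_{i\ne j}\sqrt{S_{ij}}\,E_{ij}\otimes l_{ij},\qquad A_-=\sum_{i\ne j}\sqrt{S_{ij}}\,E_{ij}\otimes l_{ij}^* .$$

The $E_{ij}$ are matrix units. The $l_{ij}$ are creation operators on the full Fock space, with $l_{ij}^*l_{i'j'}=\mathbb 1_{(i,j)=(i',j')}$. Computing $A_+^*A_+$ and $A_-A_-^*$ gives $\|A_\pm\|^2=\kappa+o(1)$. Also $A_-A_+=\sum S_{ij}E_{ij}^2\otimes1=0$. Therefore

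$$\lambda(\lambda-A_+-A_-)=(\lambda-A_-)(\lambda-A_+).$$

For $|\lambda|>\sqrt\kappa$, the smallest singular value of $\lambda-X$ is consequently at least $(|\lambda|-\sqrt\kappa)^2/|\lambda|-o(1)$. The theorem at $\lambda=0$ gives $\|X\|\le2\sqrt\kappa+o(1)$.

Singular values are 1-Lipschitz in $\lambda$. A finite net therefore shows that $\|(\lambda-X)^{-1}\|\le C$ for all $|\lambda|\ge R_1$, with probability tending to one. Cauchy's formula on the circle $|\lambda|=R_1$ yields (9).
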